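# Efficient Minimization of Star-peakless Functions on Weighted and Directed Bounded-degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of minimizing a function on the nodes of a known graph with few evaluations. We call a function *star-peakless* if it decreases along known routes, such as shortest paths, toward its unknown minimizer. Unlike peakless functions, such functions exist with any prescribed minimizer on every strongly connected graph. We show that $O(\Delta\log^2 n)$ queries suffice for arbitrary routes on graphs with $n$ nodes and maximum out-degree $\Delta$, including weighted and directed graphs. For bounded degree this is nearly optimal: even randomized algorithms need $\Omega(\log^2 n/\log\log n)$ queries on some weighted undirected graphs of degree five. For shortest paths in unweighted undirected graphs, we prove a tight deterministic lower bound of $\Omega(\Delta\log n)$. It also holds for graph search with edge queries, which answers a question of Sandrock, Lüderssen, Thiessen, and Gärtner. Finally, $O(\omega\Delta\log n)$ queries suffice for functions that are peakless along all routes, where $\omega\le\Delta+1$ is the clique number.

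**Keywords:** Graph function optimization · Graph convexity · Graph search.

## 1 Introduction

We ask which convexity assumptions make it possible to minimize a function on a general network while evaluating it at only a few nodes. Sandrock, Lüderssen, Thiessen, and Gärtner [17] began the study of this question with Chepoi's *peakless* functions [4]. They minimize these functions with $4\Delta\log n$ queries by a reduction to graph search [5].

Both the function class and the reduction have limits. Peakless functions are constant on every induced cycle of length at least four, so a grid admits only constant ones. The reduction needs an unweighted undirected graph, whereas infection and infrastructure networks have delays and one-way links. On a directed cycle, graph search takes $n-1$ queries [7].

We keep only the part of peaklessness that concerns the minimizer. For every possible target, the algorithm knows a route to it from each node. It is promised that the function decreases along the routes to the true minimizer. We call such functions *star-peakless*, in analogy with star-convex functions [12]. An example is any quantity that grows, by arbitrary unknown amounts, along the fastest transmission paths from the source of an infection. We prove the following results.

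1. For arbitrary routes, star-peakless functions can be minimized in polynomial time with $O(\Delta\log^2 n)$ queries (Theorem 1). If the promise fails at $\kappa$ nodes, a local minimum can be found with $O(\Delta(\kappa+\log n)(\Delta+\log n))$ queries (Proposition 1).
2. The second logarithm is necessary up to a factor of $\log\log n$. This holds for randomized algorithms and for shortest paths in weighted undirected graphs of degree five (Theorem 2).
3. For shortest paths in unweighted undirected graphs, the worst-case deterministic query complexity is $\Theta(\Delta\log n)$ (Theorem 3). Sandrock et al. [17] ask whether the $O(\frac{\Delta}{\log\Delta}\log n)$ bound for graph search on trees extends to all graphs. For deterministic search, it does not (Corollary 1).
4. Functions that are peakless along all routes can be minimized with $O(\omega\Delta\log n)$ queries, where $\omega\le\Delta+1$ is the clique number (Theorem 4). For bounded degree, this extends the logarithmic bound of [17] to weighted graphs, directed graphs, and every graph convexity.

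## 2 Preliminaries

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes and no loops. An undirected edge counts as two opposite arcs. We write $N(v)$ for the set of out-neighbors of $v$, and we set $N[v]=N(v)\cup\{v\}$ and $\Delta=\max_v|N(v)|$. A *clique* is a set $A$ with $A\subseteq N[a]$ for all $a\in A$, and $\omega$ is the largest size of a clique. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

A *query* returns the value $f(v)$ of an unknown function $f:V\to\mathbb R$ at a chosen node. The task is to output a minimizer of $f$. A node $v$ is a *local minimum* if $f(u)\ge f(v)$ for all $u\in N(v)$.

A *routing* $\rho$ assigns to all distinct $v,t\in V$ a node $\rho(v,t)\in N(v)$, such that iterating $\rho(\cdot,t)$ leads from $v$ to $t$. The resulting path is the *route* from $v$ to $t$. The algorithm knows $G$ and $\rho$. We use three function classes.

- A function $f$ is *star-peakless* with *center* $t$ if $f(\rho(v,t))\le f(v)$ for all $v\ne t$, with equality only if $f(v)=f(t)$. The center is a minimizer, and it is unknown to the algorithm.
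- Given positive edge lengths, $f$ is *geodesically star-peakless* if the same condition holds for the first step of every shortest path to $t$. Such a function is star-peakless for every routing along shortest paths. Our lower bounds hold for this smaller class.
- A function $f$ is *peakless for* $\rho$ if $f(\rho(v,t))\le\max(f(v),f(t))$ for all $v\ne t$ with $\rho(v,t)\ne t$, with equality only if $f(v)=f(t)$. It is then star-peakless, and every minimizer is a center.

The functions of [4, 17] are peakless for every shortest-path routing of an unweighted undirected graph. Other notions of convexity also give routings. A *graph convexity* [6] on an undirected graph is an intersection-closed family of connected node sets that contains $V$. Let $\rho(v,t)$ be the second node of a shortest $v$-$t$ path inside the convex hull of $\{v,t\}$. Each step shrinks the hull or reduces the distance inside it, so $\rho$ is a routing. If every other node in the hull of each pair satisfies the no-peak condition above, then $f$ is peakless for $\rho$.

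In *graph search with edge queries*, the task is to find a target in an unweighted undirected graph. A query is an edge, and the answer is the endpoint closer to the target, with ties broken adversarially. Dereniowski et al. [5] find the target with $O(\Delta\log n)$ queries. Sandrock et al. [17] simulate an edge query by answering with an endpoint of smallest value.

For geodesically star-peakless functions, a simulated answer can be wrong only if a minimizer has just been queried. It therefore suffices to return the best node among the queried nodes and the output of the search. Their argument thus gives $O(\Delta\log n)$ queries for this class on unweighted undirected graphs.

## 3 Optimizing Star-peakless Functions

We first characterize the function classes that are star-peakless for some routing. We then give the algorithm and the two lower bounds. The last part treats peakless functions for arbitrary routings.

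### 3.1 Star-peakless Functions on General Graphs

For every routing, every node $t$ is the unique minimizer of a star-peakless function, for example the number of steps on the route to $t$. The next lemma shows that routings also arise from a basic property of convex functions, namely closure under maxima.

**Lemma 1.** *Let $\mathcal F$ be a class of functions on $G$, each with exactly one local minimum. The following statements are equivalent:*

1. *There is a routing for which all functions in $\mathcal F$ are star-peakless.*
2. *If $f_1,\dots,f_r\in\mathcal F$ have the same minimizer and $c_1,\dots,c_r\in\mathbb R$, then $\max_i(f_i+c_i)$ has exactly one local minimum.*

*Proof.* Assume the first statement and let $t$ be the common minimizer. For $v\ne t$, every $f_i$ strictly decreases from $v$ to $\rho(v,t)$. So does the maximum, and hence $t$ is its only local minimum.

Now assume the second statement. Let $t$ be the minimizer of some member of $\mathcal F$, and let $v\ne t$. Suppose that for every $u\in N(v)$ there is $f_u\in\mathcal F$ with minimizer $t$ and $f_u(u)\ge f_u(v)$. Then $\max_u(f_u-f_u(v))$ has local minima at both $v$ and $t$, a contradiction.

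Hence some $u\in N(v)$ satisfies $f(u)<f(v)$ for all $f\in\mathcal F$ with minimizer $t$. Set $\rho(v,t)=u$. Values strictly decrease along these steps, so they lead to $t$. For nodes $t$ that minimize no member of $\mathcal F$, use shortest paths. $\square$

### 3.2 Query Complexity for Arbitrary Routings

**Theorem 1.** *For every routing, star-peakless functions can be minimized deterministically in polynomial time with $\lceil\Delta\ln n\rceil(\lceil\log n\rceil+1)$ queries.*

Graph search relies on an edge whose two directions are both used by many candidate targets. Such an edge need not exist here. There is, however, always a directed cycle on which every arc is used by many candidates. A function cannot decrease all the way around a cycle, and an arc on which it fails to decrease is easy to find.

**Lemma 2.** *Let $v_0,\dots,v_\ell$ be nodes with $\ell\ge1$ and $v_\ell=v_0$. For every function $f$, one can find two queried nodes $v_i,v_{i+1}$ with $f(v_i)\le f(v_{i+1})$ using $\lceil\log\ell\rceil+1$ queries.*

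*Proof.* Query $v_0$. Maintain indices $i<j$ with $f(v_i)\le f(v_j)$, starting from $(0,\ell)$. While $j>i+1$, query $v_k$ for $k=\lfloor(i+j)/2\rfloor$. If $f(v_i)\le f(v_k)$, continue with $(i,k)$. Otherwise $f(v_k)<f(v_j)$, and we continue with $(k,j)$. $\square$

*Proof of Theorem 1.* For convenience, let $\rho(t,t)$ be an arbitrary out-neighbor of $t$. Start with the candidate set $X=V$ and repeat the following steps until $X$ is empty.

1. For every node $v$, let $\sigma(v)$ be the most frequent value of $\rho(v,t)$ among $t\in X$.
2. The map $\sigma:V\to V$ has a cycle of length at most $n$. Apply Lemma 2 to it to find a node $v$ with $f(v)\le f(\sigma(v))$.
3. Delete from $X$ all $t$ with $\rho(v,t)=\sigma(v)$.

Finally, output a queried node of smallest value.

Each round deletes at least $|X|/\Delta$ candidates. After $r=\lceil\Delta\ln n\rceil$ rounds we have $|X|\le n(1-1/\Delta)^r<1$.

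Consider the round in which the center $t$ is deleted, and let $v$ be the node found in that round. Either $v=t$, or $f(v)\le f(\rho(v,t))$ and hence $f(v)=f(t)$. In both cases, a minimizer has been queried. $\square$

The algorithm only compares values. If the routing is only known to belong to a list of $R$ routings, we use pairs of a routing and a center as candidates. The number of rounds then becomes $\lceil\Delta\ln(nR)\rceil$.

Sandrock et al. [17] ask how to treat functions that are only close to peakless when repeating a query does not help. A single changed value can hide the global minimum anywhere, so we aim for a local minimum.

For an arbitrary function $f$, call $v\ne t$ a *$t$-defect* if $v$ is not a local minimum and $f(\rho(v,t))\ge f(v)$. Let $\kappa(f)$ be the smallest number of $t$-defects over all $t$. Star-peakless functions have $\kappa=0$. On undirected graphs, changing one value increases $\kappa$ by at most $\Delta+1$.

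**Proposition 1.** *A local minimum of an arbitrary function $f$ can be found in polynomial time with $O(\Delta(\kappa(f)+\log n)(\Delta+\log n))$ queries, without knowing $\kappa(f)$.*

*Proof.* We combine the algorithm above with weighted majority [13]. Give every $t\in V$ weight one, and start with no node marked. For an unmarked node $v$, let $\sigma(v)$ be the value of $\rho(v,t)$ with the largest total weight. For a marked node $v$, let $\sigma(v)$ be a stored out-neighbor of smaller value.

In each round, Lemma 2 yields a node $v$ with $f(v)\le f(\sigma(v))$. This node is unmarked. Query $N(v)$, and stop if $v$ is a local minimum. Otherwise, halve the weights of all $t$ with $\rho(v,t)=\sigma(v)$, mark $v$, and store an out-neighbor of smaller value.

Each completed round multiplies the total weight by at most $1-\frac1{2\Delta}$. The weight of $t$ is halved only when $t$ or a $t$-defect is marked, and no node is marked twice. After $r$ completed rounds we thus have
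$$2^{-\kappa(f)-1}\le n\,e^{-r/(2\Delta)}.$$
Hence $r\le2\Delta(\ln n+\kappa(f)+1)$, and each round takes $O(\Delta+\log n)$ queries. $\square$

The method is also useful without a degree bound. It achieves polylogarithmic query complexity on every graph and routing for which a deterministic algorithm can do so.

**Proposition 2.** *Let $q$ be the optimal deterministic query complexity of star-peakless functions for given $G$ and $\rho$. A polynomial-time algorithm that does not know $q$ minimizes these functions with $O(q^2\log^2n)$ queries.*

*Proof.* One value is consistent with every center, so $q\ge2$. Start with $X=V$. For $u\ne v$, let $K(v,u)$ be the set of $t\in X\setminus\{v\}$ such that $u$ lies on the route from $v$ to $t$.

While $|X|\ge2$, compute a cycle in the complete directed graph on $V$ that maximizes the smallest value of $|K(v,u)|$ on its arcs. Use Lemma 2 to find an arc $(v,u)$ of this cycle with $f(v)\le f(u)$, and delete $K(v,u)$ from $X$. If the center is deleted, then $v$ is a minimizer. At the end, query the remaining candidate, if there is one, and output the best queried node.

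It remains to show that the arcs with $|K(v,u)|\ge|X|/q^2$ contain a cycle. Otherwise there is an injective function $g$ that decreases along all of them. Answer up to $q$ queries of an optimal algorithm according to $g$.

There are fewer than $q^2/2$ pairs of queried nodes with $g(v)<g(u)$, and each has $|K(v,u)|<|X|/q^2$. Thus more than $|X|/2$ candidates, and so at least two, lie in none of these sets. For each such $t$, the answers strictly decrease along all routes to $t$. They extend, one node at a time, to a function on $V$ with the same property. Its unique minimizer is $t$, so the optimal algorithm fails on one of two candidates, a contradiction. $\square$

### 3.3 Lower Bounds

Both lower bounds compose copies of one gadget. Let $H$ be a connected undirected graph with edge lengths and *terminals* $e_1,\dots,e_m$. A *$j$-function* is a map $F:V(H)\to[0,1)$ that strictly decreases along every shortest path to $e_j$.

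The graph $H^h$ consists of copies of $H$ arranged as a complete $m$-ary tree with $h$ levels. An edge of length one joins the terminal $e_i$ of a copy to the terminal $e_1$ of its $i$-th child. We say that the subtree of this child lies *below* $e_i$. The graph $H^h$ has at most $2|V(H)|m^{h-1}$ nodes.

Suppose that a $j_s$-function $F_s$ is given for each level $s\in[h]$. The root copy is *active*, and so is the $j_s$-th child of the active copy at level $s<h$. Define $f$ as follows:

- On the active copy at level $s$, let $f=F_s-s$.
- For $x$ below a terminal $e_i$ of this copy with $i\ne j_s$, let $f(x)=f(e_i)+d(e_i,x)$, where $d$ denotes distance.

Let $t$ be the terminal $e_{j_h}$ of the last active copy. The edges between copies are bridges, so $f$ strictly decreases along every shortest path to $t$. Hence $f$ is geodesically star-peakless with unique minimizer $t$.

**Theorem 2.** *For infinitely many $n$, there is an undirected graph with $n$ nodes, maximum degree five, and integer edge lengths at most $n^2$ with the following property. Every randomized algorithm that minimizes geodesically star-peakless functions on it with probability at least $2/3$ needs $\Omega(\log^2n/\log\log n)$ queries.*

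The gadget leaves an algorithm two options. It can test the $m$ terminals one by one, or it can locate a hidden position on a cycle of length $2^m$. Either option costs $\Omega(m)$ queries and reveals only $\log m$ bits about the minimizer.

Let $m$ be large and $L=2^m$. We identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$, write $\|\cdot\|$ for the cyclic distance from zero, and set $p_i=5mi$. The gadget $H$ has three parts.

- The *cylinder* has nodes $c(\ell,i)$ with *layer* $\ell\in\mathbb Z_L$ and *column* $i\in[m]$. An edge of length $L$ joins $c(\ell,i)$ and $c(\ell+1,i')$ whenever $|i-i'|=1$.
- For $i\in[m]$, *rail* $i$ is a path $r_i(0),\dots,r_i(L-1)$ with edges of length $L+1$. Its first node is the terminal $e_i=r_i(0)$.
- A *rung* of length $3L^2-aL$ joins $r_i(a)$ and $c(p_i-a,i)$.

The graph $H^h$ has maximum degree five. For $j\in[m]$ and $z\in\mathbb Z_L$, let
$$D=\{c(\ell,i):|i-j|+\min(\|\ell-p_j\|,\|\ell-z\|)\le2m\}$$
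and
$$F_{j,z}(x)=\begin{cases}a&\text{if }x=r_j(a),\\ L+|i-j|&\text{if }x=c(\ell,i)\in D,\\ 4L-\ell-L\cdot\mathbf 1[\ell\le z]&\text{if }x=c(\ell,i)\notin D,\\ 6L-a&\text{if }x=r_i(a),\ i\ne j.\end{cases}$$

**Lemma 3.** *The function $F_{j,z}/(7L)$ is a $j$-function.*

*Proof.* The values in each case of the definition are smaller than those in the next case. Every rung is longer than $2L^2$. We check that the value decreases in the first step of every shortest path from a node $x$ to $e_j$.

*Rail $j$.* The entire rail is shorter than $L^2$, so the path follows the rail, and the value decreases.

*The cylinder.* Let $x=c(\ell,i)$, and write $a_j(\ell')=(p_j-\ell')\bmod L$. Consider a path that takes $s$ cylinder edges to $c(\ell',j)$, then the rung, and then rail $j$. Its length is
$$sL+3L^2+a_j(\ell').\tag{1}$$
For $s=|i-j|$ this is less than $4L^2$. A shortest path therefore contains only one rung and has this form. Since $0\le a_j<L$, it has $s=|i-j|$.

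If $i=j$, the first step enters rail $j$, and the value decreases. Otherwise the first step reduces $|i-j|$ by one and changes the layer by one. If $x\in D$, this step stays in $D$, and the value decreases.

If $x\notin D$, then $\ell\ne z$ and $\|\ell-p_j\|>m$. Hence $a_j(\ell+k)=a_j(\ell)-k$ for $|k|\le m$, and by (1) every cylinder step of the path moves one layer forward. The first step either enters $D$ or reduces the value by one. This includes the step from layer $L-1$ to layer $0$, where the value drops from $3L+1$ to $3L$.

*Rail $i\ne j$.* Let $x=r_i(a)$. The only step that does not decrease the value leads to $r_i(a-1)$. A path that starts this way leaves the rail at some $r_i(a')$ with $a'<a$. Up to its arrival in column $i$, it is longer than the rung at $x$ by $(a-a')(2L+1)$. By (1), the distances from any two nodes of column $i$ to $e_j$ differ by less than $L$. So the path is not a shortest path. $\square$

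*Proof of Theorem 2.* Take $H^h$ with $h=\lfloor m/\log m\rfloor$. It has between $2mL$ and $4\cdot4^m$ nodes, so $\log n=\Theta(m)$ and all lengths are at most $n^2$. Choose the pairs $(j_s,z_s)$ for $s\in[h]$ independently and uniformly, and build $f$ from the functions of Lemma 3. By averaging, it suffices to consider a deterministic algorithm that succeeds with probability at least $2/3$ on this distribution. At the cost of one query, we assume that it queries its output.

Consider the active copy at level $s$ and the nodes below it. A node on rail $i$ or below $e_i$ has *index* $i$. A cylinder node in layer $\ell$ has index $i$ if $\|\ell-p_i\|\le2m$. Each node has at most one index. Call a node an *$s$-hit* if it has index $j_s$, or if it is a cylinder node of this copy with $\|\ell-z_s\|\le2m$.

The value of a node that is not an $s$-hit is determined by the parameters of the earlier levels and at most one bit $\mathbf 1[\ell\le z_s]$.

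Divide the run into phases. Phase $s$ ends with its first $s$-hit, and this query is also the first query of phase $s+1$. The minimizer is an $s$-hit for every $s$, so all $h$ phases end in a successful run. Let $q=\lfloor m/4\rfloor$, and call a phase *short* if it ends within $q$ queries.

Fix the parameters of the levels before $s$. They determine whether phase $s$ begins, and they determine the run up to its first query. From there, consider the auxiliary run in which every query is answered by the rule for nodes that are not $s$-hits. It makes the same queries as the true run up to the first $s$-hit, and it depends only on $z_s$.

The first $q$ queries of the auxiliary run have at most $q$ indices, which are independent of $j_s$. Each answer depends on at most one bit, so fewer than $2^q$ different nodes occur among these queries as $z_s$ varies. The conditional probability that phase $s$ is short is therefore at most
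$$\frac qm+\frac{2^q(4m+1)}{L}\le\frac12 .$$

The number of short phases is thus dominated by a binomial variable with parameters $h$ and $1/2$. By Hoeffding's inequality, it exceeds $3h/4$ with probability at most $e^{-h/8}<2/3$. Hence some successful run has at least $h/4$ phases with more than $q$ queries each. Consecutive phases share one query, so this run makes at least $qh/4=\Omega(m^2/\log m)$ queries. $\square$

We now turn to unweighted graphs, where the best previous lower bound was $\Omega(\frac{\Delta}{\log\Delta}\log n)$ [3, 17].

**Theorem 3.** *For every sufficiently large $\Delta$ and infinitely many $n$, there is an unweighted undirected graph with $n$ nodes and maximum degree at most $\Delta$ on which every deterministic algorithm needs $\Omega(\Delta\log n)$ queries to minimize geodesically star-peakless functions.*

In a complete tree, $\Delta$ queries reveal about $\log\Delta$ bits. We construct a gadget in which they reveal only a constant number of bits.

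Let $k$ be the largest even integer with $4k\le\Delta$, and let $m=k^2$ and $q=\lfloor(k\ln k)/4\rfloor$. *Row* $a$ of $[k]^2$ consists of the pairs with first coordinate $a$.

**Lemma 4.** *For large $k$, there are sets $U_1,\dots,U_m\subseteq[k]^2$, each with exactly one pair in every row, such that:*

1. *Every pair lies in at most $2k$ of the sets.*
2. *If $B\subseteq[k]^2$ has at most $q$ elements and at most $3k/4$ in each row, then $U_j\cap B=\emptyset$ for at least $q+2$ indices $j$.*

*Proof.* Choose the pair of each set in each row independently and uniformly. A fixed pair lies in $k$ sets in expectation. By the Chernoff bound, the first property fails with probability at most $k^2e^{-k/3}$.

Fix a set $B$ as in the second property. Since $1-x\ge e^{-2x}$ for $0\le x\le3/4$, each $U_j$ avoids $B$ with probability at least $e^{-2q/k}\ge k^{-1/2}$. The probability that fewer than $k^{3/2}/2$ of the sets avoid $B$ is thus at most $\exp(-k^{3/2}/8)$. There are at most $(k^2+1)^q=\exp(O(k\ln^2k))$ choices of $B$, and $k^{3/2}/2\ge q+2$. A union bound completes the proof. $\square$

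*Proof of Theorem 3.* The gadget $H$ has a *core* with node set $[k]^2$, in which $(a,b)$ is adjacent to every other pair of the form $(b,c)$. It also has terminals $e_1,\dots,e_m$, where $e_j$ is adjacent to the nodes of $U_j$. All degrees in $H^h$ are at most $4k$.

The nodes of $U_j$ have distance one from $e_j$. Every other core node $(a,b)$ has distance two, because it is adjacent to the member of $U_j$ in row $b$. The other terminals have distance at least two. Consequently, $F$ is a $j$-function whenever the following conditions hold:

- $F(e_j)=0$, all core values lie in $(0,1/2)$, and $F(e_i)=1/2$ for $i\ne j$.
- $F(u)<F(v)$ for all adjacent core nodes $u\in U_j$ and $v\notin U_j$.

We describe an adversary that answers $q$ distinct queries and keeps two choices of $j$ possible. It answers a query at or below $e_i$ as if $j\ne i$. Call a row *full* once $k/2$ of its nodes have been queried. A core query $(a,b)$ is answered *low* if, before this query, row $a$ is full and row $b$ is not. Otherwise it is answered *high*. A low answer is smaller than all earlier core answers, a high answer is larger than all of them, and both lie in $(0,1/2)$.

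After $q$ queries, let $B$ be the set of queried core nodes that have a queried core neighbor of smaller value.

*Claim.* The set $B$ has at most $3k/4$ nodes in each row.

*Proof of Claim.* This is clear for rows that never become full. At most $2q/k\le k/4$ rows become full. Let $(a,b)$ be queried after row $a$ has become full, and suppose that row $b$ never becomes full.

Then $(a,b)$ is answered low, so a queried neighbor of smaller value must be a later low answer. A neighbor $(b,c)$ is never answered low, because row $b$ is not full. A later neighbor $(c,a)$ is not answered low, because row $a$ is full. Hence $(a,b)\notin B$. So row $a$ contains at most $k/2+k/4$ nodes of $B$. $\square$

By Lemma 4, at least two indices $j$ satisfy $U_j\cap B=\emptyset$ and had no query at or below $e_j$. For either index, give the unqueried nodes of $U_j$ a value below all core answers, and give the other unqueried core nodes a value above all core answers. Both values can be chosen in $(0,1/2)$, with the first smaller than the second. Together with the prescribed terminal values, this yields a $j$-function consistent with the answers.

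On $H^h$, the adversary plays this strategy for $q$ queries at each level in turn. After each level but the last, it fixes one possible index and its function, and it moves to the corresponding child. Queries outside the subtree of this child are then answered by values that are already fixed.

After $qh$ queries, two different unique minimizers are still possible. Since $n\le4k^{2h}$, we have $qh=\Omega(k\log n)=\Omega(\Delta\log n)$. $\square$

The functions in this proof strictly decrease along every shortest path to their minimizer. An endpoint of smallest value is therefore always a valid answer to an edge query, and it costs two evaluations. This gives the following corollary.

**Corollary 1.** *Deterministic graph search with edge queries needs $\Omega(\Delta\log n)$ queries on the graphs of Theorem 3. The noiseless bound of Dereniowski et al. [5] is thus optimal up to a constant factor.*

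### 3.4 Peakless Functions for Arbitrary Routings

The second logarithm disappears when peaks are excluded on all routes. The next theorem bounds only the number of queries and makes no claim about running time.

**Theorem 4.** *For every routing $\rho$, the functions that are peakless for $\rho$ can be minimized deterministically with $(\Delta+1)\lceil\omega\ln n\rceil$ queries.*

We show that some node always eliminates a $1/\omega$ fraction of the candidates. The tool is a case of Scarf's combinatorial theorem [18] (see also [10]), for which we include a short derivation.

**Lemma 5.** *Let $T$ be a finite nonempty set, and let $f_v:T\to\mathbb R$ be injective for every $v\in T$. Then there is a nonempty $A\subseteq T$ such that no $y\in T$ satisfies $f_v(y)<\max_{a\in A}f_v(a)$ for all $v\in A$.*

*Proof.* Let $K=|T|+1$, and let $C_{y,v}=K^r$, where $r$ is the rank of $y$ in the increasing order of $f_v$. Every finite symmetric game has a symmetric equilibrium [15]. Hence there is a probability vector $\alpha$, with support $A$, such that $(C\alpha)_a$ equals $\lambda=\min_y(C\alpha)_y>0$ for all $a\in A$.

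An element $y$ as in the statement would satisfy $C_{y,v}\le K^{-1}\sum_{a\in A}C_{a,v}$ for all $v\in A$. Then $(C\alpha)_y\le|A|\lambda/K<\lambda$, a contradiction. $\square$

Let $\mathcal P$ be the class of functions that are peakless for $\rho$. A *descent pattern* at $v$ is a weak order of $N[v]$ that is induced by a function in $\mathcal P$ and places some node strictly below $v$. For such a pattern $\pi$, let $S(v,\pi)$ be the set of nodes that minimize some function in $\mathcal P$ inducing $\pi$.

**Lemma 6.** *If a descent pattern $\pi_v$ is given at every node $v$, then there is a nonempty clique $A$ with $\bigcap_{v\in A}S(v,\pi_v)=\emptyset$.*

*Proof.* We first deal with ties. Call two nodes *twins* if every function in $\mathcal P$ gives them the same value. If $f,g\in\mathcal P$, then $f+\delta g\in\mathcal P$ for small $\delta>0$. Indeed, a strict no-peak inequality for $f$ remains strict. In the case of equality, $f$ is constant on the three nodes involved, and the condition for $g$ applies.

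Repeating this operation gives a function $g\in\mathcal P$ that takes equal values only on twins. To *refine* $f$ means to replace it by $f+\delta g$, with $\delta$ small enough to preserve all strict comparisons. If $x$ and $y$ are not twins and $\rho(x,y)\ne y$, then every refined function $f$ satisfies
$$f(\rho(x,y))<\max(f(x),f(y)).\tag{2}$$

Let $T$ contain one node from each twin class. For $v\in T$, let $f_v$ be the refinement of a function in $\mathcal P$ that induces $\pi_v$. Take $A$ from Lemma 5, and let $M_v=\max_{a\in A}f_v(a)$. Since every node has a twin in $T$,
$$\text{no }y\in V\text{ satisfies }f_v(y)<M_v\text{ for all }v\in A.\tag{3}$$
For distinct $a,b\in A$, statements (2) and (3) force $\rho(a,b)=b$. Hence $A$ is a clique.

Suppose that $t\in S(v,\pi_v)$ for all $v\in A$. For each $v\in A$, let $f'_v$ be the refinement of a function in $\mathcal P$ that induces $\pi_v$ and is minimized by $t$. The functions $f_v$ and $f'_v$ order $N[v]$ in the same way, and $A\subseteq N[v]$. Define
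$$Y=\{y\in V:f'_v(y)<\max_{a\in A}f'_v(a)\text{ for all }v\in A\}.$$
Since $\pi_v$ is a descent pattern, we have $f'_v(t)<f'_v(v)$, so $t\in Y$. By (3), every $a\in A$ attains some $M_v$. It then also maximizes $f'_v$ on $A$. Thus $Y$ contains no node of $A$ and no twin of such a node.

Choose $y\in Y$ that minimizes
$$\Psi(y)=\sum_{v\in A}\max(f_v(y),M_v).$$
Suppose that $y'=\rho(a,y)\ne y$ for some $a\in A$. Applying (2) to the functions $f'_v$ shows that $y'\in Y$. Applying it to the functions $f_v$ shows that no term of $\Psi$ increases from $y$ to $y'$.

By (3), some $v\in A$ has $f_v(y)\ge M_v$. This inequality is strict, because $y$ has no twin in $A$. The term for this $v$ strictly decreases, which contradicts the choice of $y$.

Therefore $y=\rho(v,y)\in N(v)$ for all $v\in A$. Since $f_v$ and $f'_v$ order $N[v]$ in the same way, we obtain $f_v(y)<M_v$ for all $v\in A$. This contradicts (3). $\square$

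*Proof of Theorem 4.* Maintain a set $X$ that contains all minimizers, starting with $X=V$. There is a node $v$ at which every descent pattern $\pi$ satisfies
$$|X\cap S(v,\pi)|\le(1-1/\omega)|X|.$$
Otherwise we could choose at every node a pattern that excludes fewer than $|X|/\omega$ candidates. Any $\omega$ of the resulting sets would intersect, contradicting Lemma 6.

Query $N[v]$. If $v$ is a local minimum, it is a minimizer, because $f$ is star-peakless. Otherwise we observe a descent pattern $\pi$ and replace $X$ by $X\cap S(v,\pi)$. Since $X$ never becomes empty, the algorithm stops within $\lceil\omega\ln n\rceil$ rounds. $\square$

Edge lengths already enlarge the class to which this theorem applies. Take a four-cycle with edges of length three, and join a fifth node to all its nodes by edges of length two. Every distance function $d(\cdot,t)$ is peakless for the shortest-path routing. Without lengths, every peakless function is constant on the cycle.

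## 4 Related Work

Our results connect three lines of work: convex functions on graphs, search problems on graphs, and general techniques for query algorithms.

*Convex functions on graphs.* The closest work is that of Sandrock et al. [17], which builds on Chepoi [4]. Bandelt and Chepoi [2] study functions that are peakless along at least one shortest path between any two nodes. Nguyen et al. [16] analyze local search with noisy observations when each node has a convex path to the minimizer. In both settings the paths may depend on the function. Our routes are fixed once the minimizer is given, and no rate of decrease is assumed. In Euclidean space, Lee and Valiant [12] minimize star-convex functions in polynomial time.

*Graph search and local search.* Emamjomeh-Zadeh et al. [7] study queries that return the first edge of a shortest path to a target. About $\log n$ such queries suffice on weighted undirected graphs, while $n-1$ are needed on a directed cycle. Theorems 2 and 1 show that minimization is harder in the first setting and exponentially easier in the second. Edge queries were studied on trees [3, 7] and on general graphs [5]. Our composition of gadgets follows the tree lower bounds of [3, 17]. Without a promise on the function, finding a local minimum can take polynomially many queries in $n$ [1, 14].

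*Techniques.* Testing the majority prediction of the remaining hypotheses is the halving principle of learning theory [13], and the adversary in Proposition 2 follows the teaching-dimension argument of Hegedűs [9]. Komargodski et al. [11] apply halving to total search problems whose entire input has a short description. Here only the descent directions have a short description, and Lemma 2 supplies the counterexample. Haslebacher et al. [8] obtain balanced queries for contraction maps from a fixed-point theorem. Theorem 4 uses the same general approach in an ordinal setting.

## 5 Future Work

For bounded degree, a factor of $\log\log n$ separates Theorems 1 and 2. The joint dependence on $\Delta$ and $n$ for arbitrary routings is also open. Our lower bounds do not show that $\Delta$ must multiply the $\log^2n$ term.

Theorem 3 and Corollary 1 use an adaptive adversary, and we do not know whether they hold for randomized algorithms. They give no new lower bound for the smaller class of peakless functions.

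Finally, it would be useful to attain the bound of Theorem 4 in polynomial time, and to determine whether the factor $\omega$ is necessary.

## 6 Conclusion

On a bounded-degree graph, descent along known routes to the minimizer is enough for minimization with polylogarithmically many queries. The worst-case query complexity is $\log^2n$ up to a factor of $O(\log\log n)$, and it drops to $O(\log n)$ when the function is peakless along all routes. For shortest paths in unweighted undirected graphs, the deterministic complexity of both star-peakless minimization and graph search with edge queries is $\Theta(\Delta\log n)$.
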